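# Spurious stable states of robust fitting neurons on finite samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A hyperplane can be fitted robustly by a single anti-Hebbian neuron whose activation function is the sigmoid $\tanh(\beta y)$ or the hard limiter $\operatorname{sign}(y)$. The stability theory of this neuron is formulated for the input density, but the neuron is trained on a fixed set of $N$ points. We ask whether a direction that is unstable for the density is also unstable for a large sample.

For the hard limiter it need not be. Near every nondegenerate critical direction, including that of the worst fit, the number of stable states has a limit law whose mean is an explicit positive ratio of determinants. In line fitting the law is found in closed form. For Gaussian inputs with eigenvalues $\lambda_1>\lambda_2$, the probability of at least $k$ stable lines nearly perpendicular to the correct one tends to $(\lambda_2/\lambda_1)^k$. For the sigmoid, stable states near unstable directions disappear with probability tending to one if and only if $\beta=o(N)$.

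## 1 Introduction

In total least squares fitting, the normal of the best hyperplane is the minor eigenvector of the data covariance matrix. To resist outliers, Oja and Wang [6] replaced the squared distance by a more slowly growing function, and obtained a learning rule for a sigmoidal or hard-limiting neuron. They analyzed its stability by averaging over the input density, with the hard limiter regarded as a very steep sigmoid. In training, however, the inputs are drawn repeatedly from one finite set. It is therefore natural to ask how steep the sigmoid may be before the analysis stops describing that set, and what happens beyond this point.

For a fixed smooth loss, Mei, Bai and Montanari [5] showed that nondegenerate critical points of the population criterion correspond one to one to those of a large sample, with the same type. For nonsmooth losses, uniform convergence of subgradients [8] locates the critical points but does not give their type. Wang, Díaz and Jiang [12] recently showed that a benign nonsmooth population landscape need not transfer to the sample. They count minima near a sphere of saddle points in a Gaussian model, using Kac–Rice formulas and local limit approximations. Thus neither the failure of transfer nor the use of these two tools to study it is new here.

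Two other results are related. Domokos, Lángi and Szabó [3] found that a convex surface discretized on a fine regular mesh has a flock of equilibria around each equilibrium of the smooth surface, and computed the average size of the flock. Reeds [7] obtained a Poisson limit law for the number of false maxima of the Cauchy likelihood, which are created by remote observations.

In this paper we determine the limit law of the number of stable states near an isolated critical direction, for a general input density in any fixed dimension. We also find the exact order of steepness at which spurious states appear, and their mean number throughout the transition. To our knowledge these results are new. They follow from one counting formula that holds for every steepness, finite or infinite.

Section 2 defines the criteria and Section 3 states the results. Section 4 applies them to line and hyperplane fitting, and Section 5 concludes. The proofs are in the Appendix.

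## 2 Sample and population criteria

Let $x_1,\dots,x_N$ be independent points in $\mathbb R^n$, $n\ge2$, with a continuous density satisfying

$$0<p(x)\le A\exp(-\|x\|/A) \tag{1}$$

for some $A$. This covers bounded signals in Gaussian noise, and finite Gaussian mixtures with outlying components. We fit hyperplanes $w^Tx=0$ with $\|w\|=1$. Put $d=n-1$. Given $w$, decompose each point as

$$x=yw+\xi,\qquad y=w^Tx,\qquad \xi\in w^\perp .$$

For $\beta<\infty$ let $f_\beta(y)=\beta^{-1}\ln\cosh(\beta y)$ and $g_\beta(y)=\tanh(\beta y)$. Let $f_\infty(y)=|y|$ and $g_\infty(y)=\operatorname{sign}(y)$. The learning rule of [6] is

$$w\leftarrow w-\alpha\,[\,g_\beta(y)x-(g_\beta(y)y+1-w^Tw)w\,]. \tag{2}$$

On the unit sphere, its averages over the sample and over the density are gradient descent for

$$J_N(w)=\frac1N\sum_{j=1}^Nf_\beta(w^Tx_j)\qquad\text{and}\qquad \bar J_\beta(w)=E\{f_\beta(w^Tx)\},$$

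respectively. A *stable state* will mean a local minimum of $J_N$ on the sphere. Almost surely each of them has a positive definite Hessian if $\beta<\infty$, and is a sharp corner if $\beta=\infty$ (Appendix A1). Stability of the norm is a separate condition, treated in [6].

The function $\bar J_\infty$ is twice continuously differentiable on the sphere (Appendix A2). Its Hessian at a critical point $w_*$ is $H-\kappa I$, where

$$H=2\int_{w_*^\perp}\xi\xi^Tp(\xi)\,\mathrm d\xi,\qquad \kappa=E|w_*^Tx|. \tag{3}$$

Here $H$ is a positive definite operator on $w_*^\perp$. We fix a critical point with $\det(H-\kappa I)\ne0$, and denote the eigenvalues of $H/\kappa$ by $\rho_1,\dots,\rho_d$. The point $w_*$ is called *stable* if all $\rho_j>1$, and *unstable* otherwise.

For example, suppose the coordinates of $x$ are independent with zero means, variances $\lambda_j$ and densities $p_j$. At the $i$-th axis the eigenvalues are

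$$2p_i(0)\lambda_j/\kappa,\qquad j\ne i. \tag{4}$$

Requiring them to exceed one is condition (27) of [6] in the limit $\beta\to\infty$.

Let $U$ be a neighborhood of $w_*$ on the sphere whose closure contains no other critical point of $\bar J_\infty$. We study the number $K_N$ of stable states in $U$. If $\beta\to\infty$ or $\beta=\infty$, a closed set without critical points contains only $O(N^{-1/2})$ stable states on average (Lemma 4). The choice of $U$ is therefore immaterial.

## 3 The number of stable states

### 3.1 The hard-limiting unit

The population analysis suggests that $K_N$ should be one when $w_*$ is stable and zero when it is not. Both predictions fail with positive limiting probability.

*Theorem 1.* Let $\beta=\infty$. Then $K_N$ converges in distribution to a finite random variable $K$, and

$$\lim_{N\to\infty}EK_N=EK=m:=\frac{\det H}{|\det(H-\kappa I)|}=\prod_{j=1}^d\frac{\rho_j}{|\rho_j-1|}. \tag{5}$$

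In particular $P(K\ge1)>0$ whatever the type of $w_*$, and $P(K\ge2)>0$ if $w_*$ is stable.

The law of $K$ is expressed through a Poisson process of hyperplanes in eq. (19).

Formula (5) has a mechanical meaning. The function $J_N$ is the support function of the polytope $N^{-1}\sum_j[-x_j,x_j]$, and the stable states correspond to the facets on which this polytope can rest. The eigenvalues of $H$ are the principal radii of curvature of the limiting body. With this interpretation, $m$ agrees with the index found in [3] for regular meshes on curves and surfaces.

In line fitting the whole law is explicit.

*Theorem 2.* Let $n=2$, $\beta=\infty$ and $\rho=H/\kappa$. If $\rho<1$, then

$$P(K\ge k)=\rho^k,\qquad k=0,1,\dots \tag{6}$$

If $\rho>1$, then $K\ge1$ almost surely and

$$P(K\ge k+2)=\frac{1-\sigma}{\rho-1}\,\sigma^k,\qquad k=0,1,\dots \tag{7}$$

Here $\theta>0$ and $\sigma\in(0,1)$ are defined by the following integrals over the line $w_*^\perp$:

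$$\kappa\theta=\int(1-e^{-2\theta|\xi|})\,|\xi|\,p(\xi)\,\mathrm d\xi,\qquad \sigma=\frac2\kappa\int\xi^2e^{-2\theta|\xi|}p(\xi)\,\mathrm d\xi .$$

Thus, when the stability test $\rho>1$ fails, the tested number $\rho$ is itself the limiting probability that a stable state is present anyway. No other feature of the density enters (6).

### 3.2 Choice of the steepness

Write $\det_+B=\det B$ if $B$ is positive definite, and $\det_+B=0$ otherwise. Let $\Pi$ be a Poisson process on $\mathbb R\times w_*^\perp$ with intensity $\mathrm db\,p(\xi)\,\mathrm d\xi$. For $0<c<\infty$ put

$$H_c=\sum_{(b,\xi)\in\Pi}c\,\operatorname{sech}^2(cb)\,\xi\xi^T .$$

This random matrix has mean $H$.

*Theorem 3.* Let $\beta=\beta_N$ be finite, with $\beta_N\to\infty$ and $\beta_N/N\to c\in[0,\infty]$.

(a) If $c=0$, then with probability tending to one, $K_N=1$ when $w_*$ is stable and $K_N=0$ when it is unstable.

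(b) If $c=\infty$, then $EK_N\to m$. If $0<c<\infty$, then

$$EK_N\to\frac{E\{\det_+(H_c-\kappa I)\}}{|\det(H-\kappa I)|}. \tag{8}$$

(c) If $c>0$, then $\liminf P(K_N\ge1)>0$.

Passing to subsequences gives the exact condition. For any $\beta_N\to\infty$ and any unstable $w_*$,

$$P(K_N\ge1)\to0\quad\Longleftrightarrow\quad\beta_N=o(N).$$

The number of points in the linear range of the sigmoid is of order $N/\beta$. It must tend to infinity, but it may do so arbitrarily slowly.

## 4 Examples

### 4.1 Line fitting

The line fitting experiment of [6] uses points uniform on a segment of half-length $a=2.795$, with white Gaussian noise of variance $\tau^2=0.5$. Center this distribution at the origin and take $w_*$ along the segment, so that the fitted line is perpendicular to the true one. Up to negligible Gaussian tails, $H=\tau^2/a$ and $\kappa=(a^2+\tau^2)/(2a)$. Hence

$$\rho\approx\frac{2\tau^2}{a^2+\tau^2}=0.120 .$$

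About 12% of large data sets from this model give the hard-limiting neuron a stable state that is wrong by almost exactly a right angle. The value $\beta=1$ used in [6], with $N=500$, is far below the critical order of steepness.

### 4.2 Hyperplane fitting

For zero-mean Gaussian inputs with distinct covariance eigenvalues, the critical points of $\bar J_\infty$ are the eigenvectors, and (4) becomes $\lambda_j/\lambda_i$. The mean number of stable states near the $i$-th eigenvector tends to

$$\prod_{j\ne i}\frac{\lambda_j}{|\lambda_j-\lambda_i|}.$$

For eigenvalues $4,3,1$ these means are $1,2,2$. On average there are five stable planes, and three of them are nearly perpendicular to the correct one.

When all the eigenvalues coincide, Theorem 1 does not apply, but the mean can be found for every sample size.

*Proposition 4.* For white Gaussian inputs, $\beta=\infty$ and $N\ge n$, the mean number of stable pairs $\pm w$ is

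$$\binom Nd\,E\exp\Big(-\frac{N-d}{2}\max_{i\le d}Z_i^2\Big),$$

where the $Z_i$ are independent standard normal variables. For $n=2$ this is exactly $\sqrt N$.

## 5 Conclusions

The population stability analysis describes a sample of $N$ points as long as $\beta=o(N)$. For steeper units, every nondegenerate saddle or maximum carries stable states with a probability that does not vanish as the sample grows.

The results concern the existence and number of these states in fixed dimension. They form clusters of diameter of order $1/N$ (Lemma 5), and we have not estimated how often a run of rule (2) ends in one. A closed form for the law of $K$ when $n\ge3$ also remains open.

## Appendix

Throughout, $g=g_\beta$ with $1\le\beta\le\infty$, and $M=N-d$. The letter $C$ denotes constants independent of $N$ and $\beta$. Almost surely any $n$ sample points are linearly independent. Put

$$\psi_j=g(y_j)\xi_j,\qquad \hat\kappa(w)=\frac1N\sum_jy_jg(y_j).$$

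For finite $\beta$, also put $\hat H(w)=N^{-1}\sum_jg'(y_j)\xi_j\xi_j^T$. The gradient of $J_N$ on the sphere is then $N^{-1}\sum_j\psi_j$, and its Hessian is $\hat H-\hat\kappa I$.

**A1. The counting formula.** The first lemma is a local form of the classical interpolation property of orthogonal $\ell_1$ fitting; see [10].

*Lemma 1.* Let $\beta=\infty$ and $N\ge n$. Then $w$ is a stable state if and only if exactly $d$ of the $y_j$ vanish and $\sum_jt_j\xi_j=0$ for some multipliers $t_j$ with $t_j=\operatorname{sign}y_j$ when $y_j\ne0$ and $|t_j|<1$ when $y_j=0$.

*Proof.* Let $\mathcal I=\{j:y_j=0\}$, so that $|\mathcal I|\le d$. If $|\mathcal I|<d$, some great circle through $w$ keeps these residuals zero. On it, near $w$, the criterion has the form $J_N(w)\cos\varphi+b\sin\varphi$ with $J_N(w)>0$. So $w$ is not a minimum.

If $|\mathcal I|=d$, the equation determines $t_i$ for $i\in\mathcal I$. Along the great circle with unit tangent $h$, for small $\varphi\ge0$, the criterion equals

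$$J_N(w)\cos\varphi+\frac{\sin\varphi}N\sum_{i\in\mathcal I}\big(|\xi_i^Th|-t_i\xi_i^Th\big).$$

Thus $w$ is a minimum exactly when the sum is positive for all $h$, that is, when $|t_i|<1$ for all $i\in\mathcal I$. ∎

For finite $\beta$ put $t_j=g(y_j)$. In both cases a stable state satisfies

$$\sum_jt_jx_j=N\hat\kappa(w)\,w. \tag{9}$$

For fixed $w$, the pair $(y_j,\psi_j)$ has density $r(y,\psi)=|g(y)|^{-d}p(yw+\psi/g(y))$. Let $q_1=\int r\,\mathrm dy$, and let $q_k$ be its $k$-fold convolution. Let $\mu$ and $\Sigma$ be the mean and covariance of $\psi_j$. Note that $\mu$ is the gradient of $\bar J_\beta$ on the sphere. Write $\phi_\Sigma$ for the centered normal density with covariance $\Sigma$.

*Lemma 2.* As $k\to\infty$, the difference $k^{d/2}q_k(k\mu+\sqrt k\,z)-\phi_\Sigma(z)$ tends to zero uniformly in $z,w,\beta$. For large $k$,

$$k^{d/2}q_k(k\mu+\sqrt k\,z)\le C(1+\|z\|)^{-d-1}. \tag{10}$$

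*Proof.* Since $\|\psi_j\|\le\|x_j\|$, all moments are uniformly bounded. The matrix $\Sigma$ is positive definite and continuous on the compact set of parameters $(w,\beta)$, so it is uniformly positive definite. With $a=2d/(2d-1)$, Minkowski's inequality and (1) give

$$\|q_1\|_a\le\int|\tanh y|^{-1/2}\,\|p(yw+\cdot)\|_a\,\mathrm dy\le C.$$

By the Hausdorff–Young inequality, the characteristic function $\chi$ of $q_1$ satisfies $\int|\chi|^{2d}\le C$. In particular $q_k$ is bounded and continuous for $k>2d$.

The densities $q_1$ are also tight and uniformly integrable. In any fixed ball, the volume of $\{\psi:\cos(\zeta^T\psi-\alpha)>1-\eta\}$ tends to zero with $\eta$, uniformly in $\alpha$ and in $\|\zeta\|\ge\varepsilon$. Hence, for each $\varepsilon>0$, $\sup_{\|\zeta\|\ge\varepsilon}|\chi(\zeta)|$ is bounded away from one uniformly in $w,\beta$.

In the inversion integral of $\chi^k$, the region $\|\zeta\|\ge\varepsilon$ therefore contributes an exponentially small amount. On the remaining region, Taylor expansion gives the normal limit uniformly. In particular $q_k\le Ck^{-d/2}$.

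To get (10), split the $k$ summands into two halves. At least one half must deviate from its mean by $\sqrt k\|z\|/2$ or more. By the moment bounds this has probability at most $C(1+\|z\|)^{-d-1}$, and the density of the other half is at most $Ck^{-d/2}$. ∎

A *pinning* is a tuple $\omega=(w,t,\xi_1,\dots,\xi_d)$ with $w\in U$, $t\in(-1,1)^d$ and $\xi_i\in w^\perp$. It defines

$$x_i=\xi_i+\beta^{-1}\operatorname{artanh}(t_i)\,w\quad(i\le d),\qquad s=-\sum_{i\le d}t_i\xi_i,\qquad \Delta=\det(\xi_1,\dots,\xi_d),$$

with $x_i=\xi_i$ when $\beta=\infty$.

Let $P_\omega$ be the law of a sample with these first $d$ points, whose $M$ *free* points are conditioned on $\sum_{j>d}\psi_j=s$. Explicitly, the free pairs $(y_j,\psi_j)$ have density $\prod_{j>d}r(y_j,\psi_j)/q_M(s)$ on this affine space, with any one $\psi_j$ eliminated. Finally, let

$$W=\frac{\det_+(\hat H-\hat\kappa I)}{\det\hat H}\quad(\beta<\infty),\qquad W=1\quad(\beta=\infty).$$

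Then $0\le W\le1$. The following is a formula of Kac–Rice type [2].

*Lemma 3.* Let $F\ge0$ be a measurable function of $w$ and the sample, symmetric in the sample points. For large $N$,

$$E\sum_{w\in U\text{ stable}}F=\binom Nd\int E_\omega\{WF\}\;q_M(s)\,\Delta^2\prod_{i\le d}p(x_i)\;\mathrm d\xi\,\mathrm dt\,\mathrm dw. \tag{11}$$

Here $U$ may be replaced by any Borel subset of the sphere.

*Proof.* Let $\beta=\infty$. By symmetry we may suppose that the first $d$ residuals vanish, at the cost of a factor $\binom Nd$. The linear Blaschke–Petkantschin formula [9, Theorem 7.2.1] reads $\mathrm dx_1\cdots\mathrm dx_d=|\Delta|\,\mathrm d\xi\,\mathrm dw$, with $w$ ranging over a hemisphere. By Lemma 1, $w$ is stable exactly when $\sum_{j>d}\psi_j=-\sum_{i\le d}t_i\xi_i$ for some $t\in(-1,1)^d$. Changing variables from this sum to $t$ gives the second factor $|\Delta|$.

Let $\beta<\infty$ and fix $x_1,\dots,x_{N-1}$. Then $w$ is critical with $y_N=y\ne0$ exactly when

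$$x_N=T(w,y):=yw-\frac1{g(y)}\sum_{j<N}\psi_j .$$

Write an increment of $x_N$ as $aw+\zeta$ with $\zeta\perp w$. Differentiating $w^Tx_N=y$ and $\sum_j\psi_j=0$ gives

$$a=\mathrm dy-\xi_N^T\mathrm dw,\qquad g(y)\zeta+g'(y)a\,\xi_N=-N(\hat H-\hat\kappa I)\,\mathrm dw .$$

So the Jacobian of $T$ has absolute value $|\det N(\hat H-\hat\kappa I)|\,|g(y)|^{-d}$. By the area formula, the expected sum of $F$ over critical points with $y_N\ne0$ is the integral of

$$F\,|\det N(\hat H-\hat\kappa I)|\prod_{j\le N}r(y_j,\psi_j) \tag{12}$$

over $w$ and over the space $\{\sum_j\psi_j=0\}$.

Taking for $F$ the indicator of a singular Hessian shows that almost surely no such critical point is degenerate. Every $w$ has some $y_j\ne0$, so by symmetry all critical points are nondegenerate, and hence finite in number. A critical point with $y_N=0$ would be one of the finitely many critical points for $x_1,\dots,x_{N-1}$. Almost surely $x_N$ is orthogonal to none of these, so no critical point has been omitted.

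Restricting to minima replaces the determinant in (12) by $W\det(N\hat H)$. By the Cauchy–Binet formula,

$$\det(N\hat H)=\sum_{|\mathcal I|=d}\det(\xi_i:i\in\mathcal I)^2\prod_{i\in\mathcal I}g'(y_i).$$

All $\binom Nd$ terms have the same integral. In the term $\mathcal I=\{1,\dots,d\}$ substitute $t_i=g(y_i)$, so that $g'(y_i)\,\mathrm dy_i=\mathrm dt_i$. This gives (11). ∎

Let $m_N$ be the right side of (11) with $WF$ replaced by one. Let $Q_N$ be the corresponding normalized joint law of the pinning and the sample. Then

$$E\sum_{w\in U\text{ stable}}F=m_N\,E_{Q_N}\{WF\}. \tag{13}$$

**A2. The limit of the pinned sample.** From now on $\beta\to\infty$ or $\beta=\infty$. Let $\mathbf g_\beta(z)=E\{g(z^Tx)x\}$. For $a>0$ and finite $\beta$, the substitution $t=g(ay)$ gives

$$D\mathbf g_\beta(aw)=\frac1a\int_{-1}^1\!\int_{w^\perp}xx^Tp(x)\,\mathrm d\xi\,\mathrm dt,\qquad x=\xi+\frac{\operatorname{artanh}t}{a\beta}\,w .$$

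By (1) and dominated convergence, this tends locally uniformly to $2a^{-1}\int_{w^\perp}\xi\xi^Tp(\xi)\,\mathrm d\xi$. Hence $\mathbf g_\beta\to\mathbf g_\infty$ in $C^1$ near the sphere, and $\bar J_\beta\to\bar J_\infty$ in $C^2$. This proves the formula for the Hessian in Section 2.

It also shows that for large $\beta$ the function $\bar J_\beta$ has a unique critical point $w_\beta$ in $U$, that $w_\beta\to w_*$, and that $\|\mu\|\ge\|w-w_\beta\|/C$ on $U$. We identify nearby tangent spaces with $w_*^\perp$ by the shortest rotations, and use the coordinate $u\perp w_\beta$ given by

$$w=\sqrt{1-\|u\|^2/N}\;w_\beta+u/\sqrt N .$$

*Lemma 4.* (i) A closed set without critical points of $\bar J_\infty$ contains $O(N^{-1/2})$ stable states on average. Hence $U$ may be taken as small as we wish.

(ii) We have $m_N\to m$. The $Q_N$-density of $(u,t,\xi_1,\dots,\xi_d)$ converges in $L^1$ to a density proportional to

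$$\phi_\Sigma((H-\kappa I)u)\,\Delta^2\prod_{i\le d}p(\xi_i), \tag{14}$$

where $\Sigma$ is evaluated at $w=w_*$, $\beta=\infty$.

(iii) Fix $(u,t,\xi_1,\dots,\xi_d)$, and allow $C$ to depend on these values. Under $P_\omega$, for large $N$, the law of any $\lceil M/2\rceil$ free points is at most $C$ times their unconditioned law. The point process $\Pi_N=\{(Ny_j,\xi_j):j>d\}$ has mean density at most $Ce^{-\|\xi\|/A}$, and converges in distribution to $\Pi$ on every slab $|b|\le B$.

*Proof.* By (10),

$$q_M(s)\le CN^{-d/2}(1+\|s\|)^{d+1}(1+\sqrt N\|\mu\|)^{-d-1}. \tag{15}$$

Also $p(x_i)\le Ae^{-\|\xi_i\|/A}$. In (i), $\|\mu\|$ is bounded below, so (11) with $F=1$ is $O(N^{d-d/2-(d+1)/2})=O(N^{-1/2})$.

In (ii), $\sqrt M\mu\to(H-\kappa I)u$ for fixed $u$. Lemma 2 gives $M^{d/2}q_M(s)\to\phi_\Sigma((H-\kappa I)u)$, and $\mathrm dw\sim N^{-d/2}\mathrm du$. The integrand of $m_N$ therefore tends to $1/d!$ times (14), and (15) supplies an integrable bound. Expanding the determinants gives $\int\Delta^2\prod_i p(\xi_i)\,\mathrm d\xi=d!\det(H/2)$. Hence

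$$m_N\to\frac1{d!}\cdot\frac1{|\det(H-\kappa I)|}\cdot2^d\cdot d!\det(H/2)=m .$$

In (iii), any $k$ free points have density $q_{M-k}(s-\sum\psi_j)/q_M(s)$ relative to their unconditioned law, the sum running over those points. The denominator is at least $M^{-d/2}/C$. By Lemma 2 the ratio is bounded for $k\le\lceil M/2\rceil$. For fixed $k$ it tends to one, uniformly for bounded points.

The $k$-th factorial moment density of $\Pi_N$ is this ratio multiplied by

$$\frac{M(M-1)\cdots(M-k+1)}{N^k}\prod_j p(\xi_j+b_jw/N).$$

It tends to $\prod_j p(\xi_j)$ and is bounded by $C\prod_j Ae^{-\|\xi_j\|/A}$. The method of moments gives the Poisson limit. ∎

By (ii), limits under $Q_N$ can be computed with $(u,t,\xi_1,\dots,\xi_d)$ fixed, and we do so below. By (iii), weak laws of large numbers remain valid under $P_\omega$, since they can be applied to each half of the free points. In particular $\hat\kappa(w)\to\kappa$ and $N^{-1}\sum_j\|x_j\|\to E\|x\|$ in probability. As $yg(y)$ has Lipschitz constant at most 2, with probability tending to one we have

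$$|\hat\kappa(w')-\kappa|\le o(1)+3E\|x\|\cdot\|w'-w\|\quad\text{for all }w'. \tag{16}$$

**A3. The stable states form one small cluster.** For $h\perp w$ write $w(h)=\sqrt{1-\|h\|^2}\,w+h$. Under $P_\omega$ we have $\sum_jt_j\xi_j=0$, where $t_j=g(y_j)$ for $j>d$.

Suppose $w(h)$ is a stable state with multipliers $t_j'$. Projecting its equation (9) on $w^\perp$ and subtracting gives

$$\sum_j(t_j'-t_j)\xi_j=N\hat\kappa(w(h))\,h. \tag{17}$$

Conversely, (17) implies (9) at $w(h)$. Indeed, the difference of the two sides of (9) lies in $w(h)^\perp$, and the projection is injective on this space.

*Lemma 5.* There is $\delta>0$ such that

$$\lim_{R\to\infty}\limsup_{N\to\infty}Q_N\{w(h)\text{ is stable for some }h\text{ with }R/N<\|h\|<\delta\}=0 .$$

*Proof.* Let $5\gamma$ be the smallest singular value of $H-\kappa I$. Put

$$G(h)=\sum_{j>d}\big[g(w(h)^Tx_j)-g(y_j)\big]\xi_j,$$

and let $\bar G(h)$ be its unconditioned mean. By the $C^1$ convergence in A2, we can choose $\delta$, independently of the pinning, so that $\|\bar G(h)-NHh\|\le\gamma N\|h\|$ for $\|h\|<\delta$ and large $N$. By (16) we can also arrange that $|\hat\kappa(w(h))-\kappa|\le\gamma$ on this range, with probability tending to one.

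For $\|h\|\le a$, the summands of $G$ have the envelope

$$\|x\|\,\big[g(y+2a\|x\|)-g(y-2a\|x\|)\big].$$

Since $g$ is a mixture of shifted sign functions, its second moment is at most

$$4\sup_bE\big\{\|x\|^2\,1(|y-b|\le2a\|x\|)\big\}\le Ca .$$

The last step follows from (1) by summing over the shells $k-1\le\|x\|<k$, in each of which the event has volume at most $Cak^n$.

Each coordinate of a summand is obtained from a monotone function of a linear form by subtracting one fixed function and multiplying by another. These classes are therefore VC-subgraph, with index bounded in terms of $n$ [11, Lemmas 2.6.15 and 2.6.18]. For such a class, the expected supremum of a centered sum of $k$ independent terms is at most $C\sqrt k$ times the $L^2$ norm of the envelope [11, Theorems 2.6.7 and 2.14.1]. Apply this to each half of the free points and use Lemma 4(iii):

$$E_\omega\sup_{\|h\|\le a}\|G(h)-\bar G(h)\|\le C\sqrt{Na}.$$

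Now use Markov's inequality on the shells $a/2<\|h\|\le a$ with $a=2^kR/N$, $k\ge1$. Outside an event of probability at most $C\sum_k(2^kR)^{-1/2}\le CR^{-1/2}$, we obtain

$$\|G(h)-NHh\|\le2\gamma N\|h\|\qquad\text{for all }R/N<\|h\|<\delta .$$

If $w(h)$ is stable, the same bound holds with $G(h)$ replaced by $\sum_{j>d}(t_j'-t_j)\xi_j$. For finite $\beta$ these two are equal. For $\beta=\infty$, the points with zero residual are linearly independent; by (13), this holds $Q_N$-almost surely as well. All their sign patterns thus occur arbitrarily near $h$, and the sum is a convex combination of the corresponding values of $G$.

Equation (17) now yields

$$5\gamma N\|h\|\le N\|(H-\kappa I)h\|\le3\gamma N\|h\|+2\sum_{i\le d}\|\xi_i\| .$$

This is impossible once $R>\sum_{i\le d}\|\xi_i\|/\gamma$. Integrating over the pinning by Lemma 4(ii) completes the proof. ∎

Henceforth $U$ has diameter less than $\delta$.

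**A4. Proof of Theorem 1.** Under $Q_N$, describe a direction near $w$ by the vector $w+v/N$, with $v\perp w$. The $j$-th residual has the sign of $b_j+\xi_j^Tv$, where $b_j=Ny_j$ and $b_1=\dots=b_d=0$.

By Lemma 1 and (17), this direction is stable exactly when $v$ lies on $d$ of the hyperplanes $b_j+\xi_j^Tv=0$ and

$$\sum_j(t_j'-t_j)\xi_j=\kappa_N(v)\,v. \tag{18}$$

Here $|t_j'|<1$ for those $d$ hyperplanes, and $t_j'=\operatorname{sign}(b_j+\xi_j^Tv)$ for the others. The scalar $\kappa_N(v)$ is $\hat\kappa$ at this direction divided by $\sqrt{1+\|v\|^2/N^2}$. By (16) it tends to $\kappa$ in probability, uniformly for bounded $v$.

Define a limiting system from three independent ingredients:

- $t$, uniform on $(-1,1)^d$;
- $(\xi_1,\dots,\xi_d)$, with density proportional to $\Delta^2\prod_i p(\xi_i)$, and $b_1=\dots=b_d=0$;
- the remaining pairs $(b_j,\xi_j)$, which are the points of $\Pi$, with $t_j=\operatorname{sign}b_j$.

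Let $K^*$ be the number of vertices $v$ satisfying (18) in this system, with $\kappa$ in place of $\kappa_N(v)$. The origin is one of them. Let $K_R^*$ and $K_{N,R}$ be the limiting and finite counts restricted to $\|v\|\le R$.

Only hyperplanes meeting this ball contribute to (18), and there are finitely many of them. By Lemma 4(iii), the mean number of these with $|b_j|>B$ tends to zero as $B\to\infty$, uniformly in $N$.

Almost surely the limiting hyperplanes are in general position and have no vertex with $\|v\|=R$. At each vertex, the $d$ unknown multipliers in (18) are an invertible affine function of $t$, so almost surely none equals $\pm1$. Thus $K_R^*$ is almost surely unchanged by small perturbations of the system. Lemma 4 gives $K_{N,R}\to K_R^*$ in distribution, jointly for any two radii.

By Lemma 5, $\limsup_NQ_N(K_N\ne K_{N,R})\to0$ as $R\to\infty$. The joint convergence then shows that $P(K^*\ne K_R^*)\to0$ as well. Hence $K^*$ is finite almost surely, and $K_N\to K^*$ in distribution under $Q_N$.

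Taking $F=1$ in (13) gives $EK_N=m_N\to m$, so $K_N$ is tight under the original law. Taking $F=1(K_N=k)$ gives $kP(K_N=k)=m_NQ_N(K_N=k)$. Therefore $K_N$ converges in distribution, and

$$P(K=k)=\frac mk\,P(K^*=k),\qquad k\ge1. \tag{19}$$

Since $1\le K^*<\infty$, it follows that $EK=m$. The last assertions of the theorem hold because $m>0$ always, and $m>1$ when all $\rho_j>1$. ∎

**A5. Proof of Theorem 2.** Let $d=1$. Away from the vertices, let $X(v)$ be the left side of the limiting equation (18) minus $\kappa v$. A vertex is counted in $K^*$ exactly when $X$ jumps there from a negative to a positive value.

For $v>0$, the process $X$ decreases at rate $\kappa$ and has upward jumps of size $2|\xi|$ at rate $|\xi|p(\xi)\,\mathrm d\xi$. Its jump measure $\nu$ satisfies $\int z\,\nu(\mathrm dz)=H$. The process $-X(-v)$ evolves in the same way, with increments independent of those on the right.

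The two starting heights are $|\xi_1|\mp t\xi_1$. They can be written as $VZ$ and $(1-V)Z$, where $V$ is uniform on $(0,1)$ and $Z$ is independent of $V$ with law $z\,\nu(\mathrm dz)/H$.

We use the classical ruin probability with zero initial capital [1, Chapter IV]. If such a process starts at zero and $H<\kappa$, it ever becomes positive with probability $H/\kappa$.

Suppose $\rho<1$. Each process drifts to $-\infty$ and has no downward jumps, so it reaches zero from any positive height. By the strong Markov property, the two sides contribute independent counts, each equal to $j\ge0$ with probability $(1-\rho)\rho^j$. Including the origin,

$$P(K^*=k)=k(1-\rho)^2\rho^{k-1}.$$

Since $m=\rho/(1-\rho)$, eq. (19) gives $P(K=k)=(1-\rho)\rho^k$, which is (6).

Suppose $\rho>1$. The function $\int(1-e^{-\theta z})\,\nu(\mathrm dz)$ of $\theta$ is bounded and strictly concave, with slope $H>\kappa$ at zero. It therefore meets $\kappa\theta$ at a unique $\theta>0$, where its slope is $\kappa\sigma<\kappa$. For this $\theta$, $e^{-\theta X}$ is a martingale. Since $X\to+\infty$, optional stopping shows that zero is reached from height $a$ with probability $e^{-\theta a}$.

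Each visit to zero is followed by exactly one upward crossing before any further visit. To find the return probability, change the measure by this martingale. The jump measure becomes $e^{-\theta z}\nu(\mathrm dz)$, for which the ruin formula gives return probability $\sigma$. The likelihood ratio equals one at a return to zero, so the original return probability is also $\sigma$. A side that reaches zero thus contributes $j\ge1$ states with probability $(1-\sigma)\sigma^{j-1}$.

A given side reaches zero with probability $Ee^{-\theta VZ}=1/\rho$. Both do so with probability $Ee^{-\theta Z}=\sigma/\rho$. Hence $P(K^*=1)=1-(2-\sigma)/\rho$, and for $k\ge2$,

$$P(K^*=k)=\frac{2(1-\sigma)^2\sigma^{k-2}}\rho+\frac{(k-2)(1-\sigma)^2\sigma^{k-2}}\rho=\frac{k(1-\sigma)^2\sigma^{k-2}}\rho .$$

With $m=\rho/(\rho-1)$, eq. (19) gives (7) and $P(K=1)=1-(1-\sigma)/(\rho-1)$. These probabilities sum to one, so $K\ge1$. ∎

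**A6. Proof of Theorem 3.** By (13), $EK_N=m_NE_{Q_N}W$. Under $Q_N$,

$$\hat H=\frac\beta N\sum_{i\le d}(1-t_i^2)\xi_i\xi_i^T+\frac\beta N\sum_{j>d}\operatorname{sech}^2\!\Big(\frac\beta Nb_j\Big)\xi_j\xi_j^T. \tag{20}$$

(a) Let $c=0$. The first term tends to zero. Without conditioning, the second has mean tending to $H$, and its entries have variance at most $N^{-1}E\{g'(y)^2\|x\|^4\}\le C\beta/N$. Applying this to each half of the free points gives $\hat H\to H$ in $Q_N$-probability.

Since $W$ is bounded and $\det_+$ is continuous,

$$EK_N\to\frac{\det_+(H-\kappa I)}{|\det(H-\kappa I)|}.$$

If $w_*$ is unstable, this is zero. If $w_*$ is stable, it is one. In that case the uniform convergence $J_N\to\bar J_\infty$ also gives $P(K_N\ge1)\to1$, and so $P(K_N=1)\to1$.

(b) If $c=\infty$, the smallest eigenvalue of the first term of (20) tends to infinity. Hence $W\to1$ and $EK_N\to m$.

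Let $0<c<\infty$. By Lemma 4(iii), the terms with $|b_j|>B$ have uniformly small expected norm for large $B$. So $\hat H$ converges in distribution to

$$H_c^*=H_c+c\sum_{i\le d}(1-t_i^2)\xi_i\xi_i^T,$$

with $t$, $\xi_i$ and $\Pi$ as in A4. Expand $\det H_c$ by the Cauchy–Binet formula, apply the multivariate Mecke equation [4, Theorem 4.4], and substitute $t_i=\tanh(cb_i)$. For every bounded measurable $\Psi$ this gives

$$E\{\Psi(H_c)\det H_c\}=\frac1{d!}\int E\,\Psi\Big(H_c+c\sum_i(1-t_i^2)\xi_i\xi_i^T\Big)\Delta^2\prod_ip(\xi_i)\,\mathrm d\xi\,\mathrm dt=\det H\cdot E\,\Psi(H_c^*).$$

The choice $\Psi(B)=\det_+(B-\kappa I)/\det B$ proves (8).

(c) Choose $c_1>0$ with $\beta\ge c_1N$ for large $N$. For a large constant $\Lambda$, let $\mathcal E$ be the event that $|t_i|<1/2$ for $i\le d$ and

$$\max_{i\le d}|\xi_i^Th|>\Lambda\|h\|\quad\text{for all nonzero }h\perp w .$$

By Lemma 4(ii) and the positivity of $p$, $Q_N(\mathcal E)$ has a positive limit. On $\mathcal E$, eq. (20) gives $\hat H\ge\frac34c_1\Lambda^2I$. By (16), outside an event of vanishing probability, $\hat\kappa\le2\kappa$ within distance $1/N$ of $w$. So $W\ge1/2$ if $\Lambda$ is large.

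Suppose that in this situation there is another stable state $w'$ at distance $\ell\le1/N$ from $w$, with residuals $y_j'$. Subtract the two equations (9) and take the inner product with $w'-w$:

$$\sum_j\big(g(y_j')-g(y_j)\big)(y_j'-y_j)=\frac N2\big(\hat\kappa(w)+\hat\kappa(w')\big)\ell^2\le2\kappa N\ell^2 .$$

All terms on the left are nonnegative. For large $N$, some $i\le d$ has $|y_i'-y_i|\ge\Lambda\ell/2$. There is an absolute constant $c_0>0$ such that $|\tanh(a+b)-\tanh a|\ge c_0\min(|b|,1)$ whenever $|\tanh a|\le1/2$. If $\Lambda\ge2/c_1$, the $i$-th term is therefore at least $c_0\Lambda N\ell^2/2$. This is a contradiction when $\Lambda>4\kappa/c_0$.

Call a stable state $w\in U$ *good* if every other stable state $w'\in U$ satisfies $1/N<\|w'-w\|\le2R/N$. Fix $\Lambda$ as above and then take $R$ large. By Lemma 5,

$$\liminf_NE_{Q_N}\{W\,1(w\text{ is good})\}>0 .$$

By (13), the mean number of good states is bounded away from zero. Comparing volumes of balls shows that no sample has more than $(4R+1)^n$ good states. Hence $\liminf P(K_N\ge1)>0$. ∎

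**A7. Proof of Proposition 4.** Let $B$ be the $n\times d$ matrix with columns $x_1,\dots,x_d$, and let $w$ be normal to them. Given $B$, the sum $\sum_{j>d}\operatorname{sign}(y_j)\xi_j$ is centered normal on $w^\perp$ with covariance $MI$. The multiplier vector $t=(t_1,\dots,t_d)$ of Lemma 1 is thus centered normal with covariance $M(B^TB)^{-1}$.

The reciprocal of $[(B^TB)^{-1}]_{11}$ is the squared distance from $x_1$ to the span of the other $d-1$ columns. It is chi-squared with two degrees of freedom.

Let $S$ have this law, independently of $Z=(Z_1,\dots,Z_d)$. The vectors $t$ and $\sqrt{M/S}\,Z$ are both rotation invariant and have the same first marginal, so they have the same law. Since $P(S>a)=e^{-a/2}$,

$$P\big(\max_i|t_i|<1\big)=E\exp\big(-M\max_iZ_i^2/2\big).$$

Summing over the $\binom Nd$ choices of points proves the formula. For $d=1$ it equals $N(1+M)^{-1/2}=\sqrt N$. ∎
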